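# Exact Inference of Hidden Structure in Noisy-OR Networks with Many Weight Values and Large Fan-In

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A two-layer noisy-OR network explains a distribution on observed binary outputs by hidden, independent inputs. Kearns and Mansour [KM98] showed that the directed graph between the two layers can sometimes be recovered *exactly* from draws of the outputs alone. Their main theorem concerns networks with $m$ inputs, $n$ outputs, fan-in $k$, a single weight value $\eta$, and a common input bias $p$. For most $p$, their algorithm, given $p$ and $\eta$, finds the graph in time $mn(1/p\eta)^{k^c}$.

Two limitations of this result were singled out by Halpern and Sontag [HS13]. The time is exponential in the fan-in, and the method applies only to classes with "unique polynomials", a property that already fails for three weight values. In this work we show that the graph can be recovered without unique polynomials, and we nearly determine how the cost depends on the fan-in. Write $q=1-p$ for the probability that an input is on, and call $\lambda=qk$ the *load*. With the weights bounded away from 1 and the confidence fixed, our results are as follows.

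- **Any pattern of weights.** Suppose the weights come from a known set of $\ell$ values, placed on the edges of any graph in any way. For most $q$ the graph can be recovered exactly, even if the inputs have several different biases. For fixed $\ell$ the time is $mn\log n\cdot\exp(O(\log^{\ell+1}k+\lambda\log k))$. This is quasi-polynomial in the fan-in at bounded load (Theorem 4.7).

- **Nearly matching lower bounds.** For each $\ell\ge2$ there are sets of $\ell$ weights for which, at every $q$, any learner needs $\exp(\Omega(\log^{\ell}k+\lambda\log k))$ samples. Even the two weights $0$ and $1/2$ rule out a polynomial bound (Theorems 4.5 and 4.6).

- **One weight value.** In the setting of the Kearns–Mansour theorem, the time at constant load is *polynomial* in $m$, $n$ and $k$. Moreover, for every $q$, $\eta$ and $k$ the time is polynomial in $m$, $n$, $k$ and the smallest sample size that any learner could use. Recovery is impossible for only $O(\log^2k)$ values of $q$ (Theorem 4.8).

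The algorithm rests on two ideas:

- The whole graph can be assembled efficiently from the *number* of common parents of sets of about $\log k$ outputs. The weights never have to be identified.

- This number is the residue at infinity of a rational function of $q$, whose integral we can estimate from data. Two such functions with different residues have well-separated integrals at most values of $q$, whatever the weights are.

Other algorithms for hidden noisy-OR networks allow unknown real parameters, but restrict the graph. Halpern and Sontag [HS13] take it as given. Jernite, Halpern and Sontag [JHS13] need singly-coupled quartets of outputs. Arora, Ge, Ma and Risteski [AGMR17] approximate the weights under spectral conditions that hold for sparse random networks. Closest to our first idea is the work of Kivva, Rajendran, Ravikumar and Aragam [KRRA21]. They derive weighted counts of common parents from an assumed mixture oracle, and recover the graph efficiently when the columns of its adjacency matrix are linearly independent. We avoid any such condition by using the partial identifiers of Wigderson and Yehudayoff [WY12]. From [KM98] we borrow the division into a query algorithm and its implementation, the incremental splitting of blocks of inputs, and the notion of a good bias.

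Some restrictions remain. As in [KM98], the learner is told the bias and the list of possible weights. With several weight values we recover the graph but not the weights on its edges, which the distribution does not determine in general [KM98, Figure 1]. Finally, for $\ell\geq2$ our upper and lower bounds differ by a factor of $\log k$ in the exponent.

Section 2 defines the model. Section 3 introduces *Common Parent Queries* and recovers the graph from them. Section 4 implements these queries from data, proves the lower bounds, and states the final theorems.

## 2 Definitions and Preliminaries

A network has independent hidden binary inputs $X_1,\dots,X_m$, with biases $q_i=\mathbf{Pr}[X_i=1]$, and observed binary outputs $Y_1,\dots,Y_n$. Given the inputs, the outputs are independent and
$$\mathbf{Pr}[Y_j=0\mid X_1,\dots,X_m]=\prod_{i=1}^m\eta_{ij}^{X_i}.$$
We call $X_i$ a *parent* of $Y_j$ if $\eta_{ij}\ne1$, and we put $T_i=\{j:\eta_{ij}\neq1\}$. Inputs with $T_i=\emptyset$ have no effect and are ignored. The *graph* of the network is the multiset $\{T_1,\dots,T_m\}$; repeated and nested sets are allowed. The network has *fan-in* $k$ if every output has at most $k$ parents.

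We make two assumptions besides fan-in $k$:

- Every weight other than 1 lies in a set $W\subset[0,1)$ of size $\ell$.

- Every bias has the form $q_i=qb_i$, where $q\in(0,1)$ and $b_i$ lies in a set $B\subset(0,1]$ of size $h$. Identical biases are the case $B=\{1\}$.

The elements of $W$, and those of $B$, may be arbitrarily close to one another. The learner receives $k,W,B,q$ and independent draws of the outputs, and must return the graph. When $\ell=h=1$ the graph determines the network up to renaming the inputs, so this is the learning criterion of [KM98]. We count arithmetic operations and logarithms at unit cost.

Three quantities will appear throughout:
$$s=\lfloor\log_2k\rfloor+2,\qquad \theta=(\min B)(1-\max W),\qquad \mu=\bigl(1-q(1-\min W)\bigr)^k .$$
Note that $2^s\le4k$, and that $\mathbf{Pr}[Y_j=0]\ge\mu$ for every $j$. If $q\le1/2$ then $\mu\ge4^{-qk}$, and so $\mu^{-s}\le(4k)^{2qk}$.

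For a set $U$ of outputs, let $Z(U)$ be the probability that all of them are 0. Averaging over the inputs gives the familiar product formula
$$Z(U)=\prod_{i=1}^m\Bigl(1-q_i+q_i\prod_{j\in U}\eta_{ij}\Bigr).\tag{1}$$
For $x,y\in[0,1]$ we have
$$(1-q_i+q_ixy)-(1-q_i+q_ix)(1-q_i+q_iy)=q_i(1-q_i)(1-x)(1-y)\ge0.$$
Applying this repeatedly in (1) yields
$$Z(U)\ge\prod_{j\in U}Z(\{j\})\ge\mu^{|U|}.\tag{2}$$

## 3 Common Parent Queries

A *Common Parent Query* (CPQ) names a nonempty set $S$ of outputs and receives the integer
$$M(S)=|\{i:S\subseteq T_i\}|.$$
The cost of answering a CPQ from data grows rapidly with $|S|$, so we want to ask only small ones. We also cannot afford to ask all the sets of size $s$. This section shows that polynomially many adaptively chosen queries of size at most $s$ are enough.

### 3.1 Short Names for Blocks

Singling out a *given* member of a family of $k$ sets may take $k-1$ elements. However, *some* member always has a much shorter name. This halving argument underlies the partial identifiers of [WY12].

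**Lemma 3.1** *Let $\mathcal U$ be a nonempty finite family of distinct sets. There are $A\in\mathcal U$ and a set $R$ with $|R|\le\log_2|\mathcal U|$ such that $A'\cap R\ne A\cap R$ for every other $A'\in\mathcal U$.*

**Proof:** While more than one set remains, choose an element on which the remaining sets disagree and add it to $R$. Divide the remaining sets according to whether they contain this element, and keep the smaller group. Each step at least halves the family. Let $A$ be the last set left. □

### 3.2 An Incremental Algorithm Using CPQ's

**Theorem 3.2** *The graph of any network of fan-in $k$ can be recovered in time $mn\cdot\mathrm{poly}(k)$ using at most $n+mnk^2$ CPQ's, each on at most $s$ outputs.*

**Proof:** We first fix an output $j$ and find the sets $T_i$ of all its parents. We grow a set $P$ of outputs, starting from $P=\{j\}$. The parents of $Y_j$ fall into *blocks* according to their *trace* $T_i\cap P$. We maintain the trace and size of each nonempty block. Initially there is one block, of size $M(\{j\})$, and there are never more than $k$.

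To add an output $u$ to $P$, we need for each trace $A$ the number $x_A$ of inputs in its block that are parents of $Y_u$. Apply Lemma 3.1 to the traces whose number is still unknown. This gives a trace $A$ and a set $R\subseteq P\setminus\{j\}$ with $|R|\le\lfloor\log_2k\rfloor$. By inclusion–exclusion,
$$\sum_{A':\,A'\cap R=A\cap R}x_{A'}=\sum_{V\subseteq R\setminus A}(-1)^{|V|}\,M\bigl(\{j,u\}\cup(A\cap R)\cup V\bigr).\tag{3}$$
Indeed, both sides count the common parents of $Y_j$ and $Y_u$ with $T_i\cap R=A\cap R$. The right side takes at most $k$ queries, each on at most $s$ outputs. Every term on the left except $x_A$ is already known, so (3) determines $x_A$. After at most $k$ such steps we can split all the blocks and add $u$ to $P$.

At most $k-1$ outputs ever split a block into two nonempty parts, and these outputs distinguish all the traces. Lemma 3.1 need only examine them. The whole procedure for $j$ therefore takes at most $nk^2$ queries and $n\cdot\mathrm{poly}(k)$ time.

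Now go through $j=1,\dots,n$. Run the procedure on $j$ only if fewer than $M(\{j\})$ of the sets found so far contain $j$. Of the sets it returns, keep those containing no output on which the procedure was run earlier. The sets kept are then always exactly those $T_i$, with multiplicity, that contain an output on which it has been run. Every run finds a new input, so there are at most $m$ runs, and at the end every input has been found. □

The subtractions in (3) could greatly amplify small errors. It is therefore important that the next section answers each query exactly.

## 4 Implementing CPQ's from Data

We will find a statistic of the outputs in $S$ that depends only on their common parents. We then show that for most $q$, an approximate value of this statistic determines how many common parents there are.

### 4.1 A Statistic for Common Parents

For nonempty $S$, define
$$\Gamma(S)=\sum_{U\subseteq S}(-1)^{|U|}\ln Z(U).$$
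For $|S|=2$ and $3$ this is the pointwise mutual information used in [AGMR17]. By (1), $\Gamma(S)$ is a sum over the inputs. If $|S|=r$, an input with bias $qb$ and weights $w_1,\dots,w_r$ on $S$ contributes
$$\sum_{\emptyset\neq U\subseteq\{1,\dots,r\}}(-1)^{|U|}\ln\Bigl(1-qb\bigl(1-\textstyle\prod_{j\in U}w_j\bigr)\Bigr).\tag{4}$$
The term for $U=\emptyset$ is zero and has been dropped. If some $w_j=1$, the terms for $U$ and $U\cup\{j\}$ cancel. Hence only common parents of $S$ contribute.

The expression (4) is symmetric in the weights. A *type of order $r$* is an element of $B$ together with a multiset of $r$ elements of $W$. A *census of order $r$* is a multiset $c$ of at most $k$ such types, and $|c|$ denotes its size. For each $r\le s$, the numbers of types and of censuses are at most
$$D=h\binom{s+\ell-1}{\ell-1}\qquad\text{and}\qquad E=\binom{k+D}{D}$$
respectively. We have $k+1\le E\le\min\{(k+1)^D,(D+1)^k\}$.

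Let $G_c(q)$ be the sum of (4) over the types in $c$. If $c$ is the census of the common parents of $S$, then
$$\Gamma(S)=G_c(q)\qquad\text{and}\qquad M(S)=|c|.$$
We call $q$ *$\alpha$-good* if $|G_c(q)-G_{c'}(q)|\ge\alpha$ for all censuses $c,c'$ of the same order $r\le s$ with $|c|\ne|c'|$. Nothing is asked of two censuses of equal size. This is why we will need neither unique polynomials nor any separation between the weights.

**Lemma 4.1** *Let $0<\alpha\le1$, and suppose $q$ is $\alpha$-good. Then the graph can be recovered with probability at least $1-\delta$ from $O(k^2s\,\alpha^{-2}\mu^{-s}\log(2n/\delta))$ samples, in time $mn\log(2n/\delta)\,\alpha^{-2}\mu^{-s}\,\mathrm{poly}(E)$.*

**Proof:** Let $\epsilon=\alpha/(32k)$, and draw $\lceil3\epsilon^{-2}\mu^{-s}\ln(2n^s/\delta)\rceil$ samples. There are at most $n^s$ nonempty sets $U$ with $|U|\le s$. By (2) and the Chernoff bound, with probability at least $1-\delta$ the empirical value of every such $Z(U)$ has relative error at most $\epsilon$. Each logarithm is then correct to within $2\epsilon$, and each $\Gamma(S)$ with $|S|\le s$ to within $2^{s+1}\epsilon\le\alpha/4$.

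To answer the query $S$, find the census $c'$ of order $|S|$ for which $G_{c'}(q)$ is nearest to the estimate of $\Gamma(S)$, and return $|c'|$. The true census $c$ satisfies $|G_c(q)-G_{c'}(q)|\le\alpha/2$, so $|c'|=|c|$. Now apply Theorem 3.2, computing an estimate only when a query calls for it. □

The slack in this proof also allows all these sums to be evaluated only to within $\alpha/16$.

### 4.2 Most Biases Are Good

We need a general fact about sums of logarithms. Its proof uses the classical tools behind Cartan's minimum modulus estimates [L64]. The point to notice is that the only non-degeneracy hypothesis is $\sum_t e_t\ne0$.

**Theorem 4.2** *Let $L(q)=\sum_{t=1}^de_t\ln(1-v_tq)$, where $v_t\in[\theta,1]$ and the $e_t$ are integers with $\sum_te_t\ne0$ and $\sum_t|e_t|\le K$. Let $0<\tau\le1$.*

*(a) The set of $q\in[0,1)$ with $|L(q)|\le\bigl(\frac{\theta\tau}{4d}\bigr)^d$ has measure at most $\tau$.*

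*(b) Let $J=32\theta^{-1}\ln(5K/\theta)$. The set of $q\in[0,1/2]$ with $|L(q)|\le\bigl(\frac{\theta\tau}{96J}\bigr)^{J+1}$ has measure at most $\tau$.*

**Proof:** Put $z_t=1/v_t\in[1,1/\theta]$, so that
$$L'(q)=\sum_t\frac{e_t}{q-z_t}.$$
In both parts we delete a set of measure at most $\tau/2$ and bound $|L'|$ from below on the intervals that remain. On an interval where $|L'|\ge\beta>0$, the function $L$ is monotone, and the set where $|L|\le\alpha$ has length at most $2\alpha/\beta$.

(a) Write $L'(q)=Q(q)/\prod_t(q-z_t)$. The polynomial $Q$ has degree $d-1$, and its leading coefficient is the nonzero integer $\sum_te_t$. Delete the points at distance less than $\tau/(4d)$ from the real part of a root of $Q$. This removes measure at most $\tau/2$ and leaves at most $d$ intervals. Since $|q-z_t|\le1/\theta$, on these intervals
$$|L'|\ge\theta^d\bigl(\tfrac{\tau}{4d}\bigr)^{d-1}.$$
Each of them therefore contributes at most $\tau/(2d)$ to the set in question.

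(b) Let $a=1/\theta$ and $\kappa=a-3/4\ge a/4$. For complex $q$ with $|q-a|\ge\kappa$ we have $|q-z_t|\ge1/4$, and hence $|q/(q-z_t)|\le1+4a\le5a$. The substitution $y=\kappa/(a-q)$ maps this region, together with $\infty$, onto the closed unit disc. Define
$$\phi(y)=\frac{qL'(q)}{5aK}.$$
This rational function is holomorphic and bounded by 1 on the closed disc. Since $qL'(q)\to\sum_te_t$ as $q\to\infty$, we have $|\phi(0)|\ge e^{-\Lambda}$, where $\Lambda=\ln(5aK)=\theta J/32$. For $q\in[0,1/2]$,
$$0<y\le1-\theta/4\qquad\text{and}\qquad dy/dq\ge\theta/4.\tag{5}$$

Factor $\phi=\psi\prod_\zeta f_\zeta$, where $\zeta$ runs over the zeros of $\phi$ in the open disc, with multiplicity, and $f_\zeta(y)=(y-\zeta)/(1-\bar\zeta y)$. Then $\psi$ has no zeros in the open disc, and $|\psi|\le1$ by the maximum principle. Evaluating at 0 gives
$$\ln\frac1{|\psi(0)|}\le\Lambda\qquad\text{and}\qquad\sum_\zeta(1-|\zeta|)\le\sum_\zeta\ln\frac1{|\zeta|}\le\Lambda.$$

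We now bound each factor from below at the points in (5). Harnack's inequality, applied to the nonnegative harmonic function $\ln(1/|\psi|)$, gives
$$\ln\frac1{|\psi(y)|}\le\frac{1+y}{1-y}\,\Lambda\le\frac{8\Lambda}\theta.$$
For each zero,
$$1-|f_\zeta(y)|^2=\frac{(1-|\zeta|^2)(1-y^2)}{|1-\bar\zeta y|^2}\le\frac{4(1-|\zeta|)}{1-y}\le\frac{16(1-|\zeta|)}\theta.$$
Call $\zeta$ *outer* if $1-|\zeta|\le\theta/32$, and *inner* otherwise. For an outer zero the last bound is at most $1/2$, so $\ln(1/|f_\zeta(y)|)\le1-|f_\zeta(y)|^2$. The outer zeros together thus contribute at most $16\Lambda/\theta$ to $\ln(1/|\phi(y)|)$.

There are at most $32\Lambda/\theta=J$ inner zeros, and each satisfies $|f_\zeta(y)|\ge|y-\mathrm{Re}\,\zeta|/2$. Let $\sigma=\theta\tau/(16J)$, and delete those $q$ for which $|y-\mathrm{Re}\,\zeta|<\sigma$ for some inner $\zeta$. By (5) this removes measure at most $8\sigma J/\theta=\tau/2$. At most $J+1$ intervals remain, and on them
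$$|L'(q)|\ge|\phi(y)|\ge e^{-24\Lambda/\theta}(\sigma/2)^J=e^{-3J/4}(\sigma/2)^J\ge(\sigma/6)^J.$$
The threshold in (b) is $(\sigma/6)^{J+1}$. These intervals therefore contribute at most $(J+1)\sigma/3\le\tau/2$. □

Fix $q_0\in(0,1]$, and let $d$ be either of the following numbers:
$$d=\min\Bigl\{8k^2,\;h\binom{s+\ell}\ell\Bigr\},\qquad\text{or, if }q_0\le\tfrac12,\qquad d=\Bigl\lceil\frac{32}\theta\ln\frac{40k^2}\theta\Bigr\rceil+1.\tag{6}$$

**Theorem 4.3** *For $0<\delta<1$, all but at most a $\delta$ fraction of the values $q\in(0,q_0)$ are $\alpha$-good, where*
$$\alpha=\Bigl(\frac{\theta\,\delta\,q_0}{96\,d\,s\,E^2}\Bigr)^d.$$

**Proof:** Take censuses $c,c'$ of the same order $r\le s$ with $|c|\ne|c'|$, and let $L=G_c-G_{c'}$. By (4), $L$ is an integer combination of functions $\ln(1-vq)$, where $v=b(1-\prod_{j\in U}w_j)\in[\theta,1]$.

The coefficients contributed by one type sum to $\sum_{U\ne\emptyset}(-1)^{|U|}=-1$, *regardless of its weights and bias*. The coefficients of $L$ therefore sum to $|c'|-|c|\ne0$.

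Their absolute values sum to at most $2k\cdot2^s\le8k^2$. Each $v$ is determined by an element of $B$ and a multiset of at most $s$ weights. After equal terms are collected, there are thus at most $\min\{8k^2,h\binom{s+\ell}\ell\}$ terms.

Apply Theorem 4.2 with $K=8k^2$ and $\tau=\delta q_0/(sE^2)$, using part (a) for the first choice of $d$ and part (b) for the second. In both cases $\alpha$ is at most the threshold given there. A union bound over the at most $sE^2$ pairs $c,c'$ completes the proof. □

### 4.3 Networks That Are Hard to Tell Apart

We next show that the costs met above are largely unavoidable. In this subsection the biases are identical, $k\ge2$ and $n\ge s$. Let $\mathrm{OPT}$ be the least sample size with which some learner, knowing $k,W,q$ and given unlimited time, recovers the graph of every network of fan-in $k$ with probability at least $2/3$. If two networks with different graphs have output distributions at total variation distance at most $\epsilon$, then $\mathrm{OPT}\ge1/(3\epsilon)$. Our examples use $r\le s$ outputs, and the others are left without parents.

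Let $\nu$ be an integer-valued function on $(W\cup\{1\})^r$. It describes two networks. The network $N^+$ has $\nu(x)$ inputs with weight vector $x$ whenever $\nu(x)>0$, and $N^-$ has $-\nu(x)$ such inputs whenever $\nu(x)<0$. Call $\nu$ *balanced* if summing it over any one coordinate, with the others fixed, gives zero. Put
$$\Delta(\nu)=\sum_x\nu(x)\ln\Bigl(1-q+q\prod_jx_j\Bigr),\qquad\nu(W^r)=\sum_{x\in W^r}\nu(x).$$

**Lemma 4.4** *Let $\nu$ be balanced with $\nu(W^r)\ne0$, and let $S=\{1,\dots,r\}$. Then $N^+$ and $N^-$ have different graphs, and their total variation distance is*
$$2^{r-1}|Z^+(S)-Z^-(S)|\le2^{r-1}|\Delta(\nu)|.$$
*The same holds after identical further inputs, with children in $S$, are added to both networks.*

**Proof:** The graphs differ because $M^+(S)-M^-(S)=\nu(W^r)$. By (1) and balance, $Z^+(U)=Z^-(U)$ for every proper subset $U$ of $S$. By inclusion–exclusion, the probability of each of the $2^r$ output patterns is a signed sum of values $Z(U)$ in which $Z(S)$ occurs exactly once. This gives the formula for the distance. Finally, $\Delta(\nu)=\ln Z^+(S)-\ln Z^-(S)$, and $|x-y|\le|\ln x-\ln y|$ on $(0,1]$. None of these steps is affected by adding the same inputs to both networks. □

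Write $[x]$ for the indicator function of the weight $x$. If each of $\nu_1,\dots,\nu_r$ sums to zero on $W\cup\{1\}$, their tensor product is balanced. For $q<1/2$, put $\rho=q/(1-q)$. Expanding $\ln(1-q+qx)=\ln(1-q)+\ln(1+\rho x)$ gives
$$\Delta(\nu_1\otimes\dots\otimes\nu_r)=\sum_{t\ge1}\frac{(-1)^{t-1}\rho^t}t\prod_{j=1}^r\Bigl(\sum_x\nu_j(x)x^t\Bigr).\tag{7}$$

The simplest example is $([1]-[\eta])^{\otimes r}$, the classical division of the subsets of a set into even and odd ones (see, for instance, [FP83]). For this example $\Delta$ equals
$$g_r(q)=\sum_{t=0}^r(-1)^t\binom rt\ln(1-q+q\eta^t).$$

**Theorem 4.5** *Let $\eta=\min W$. For every $q\in(0,1)$ and $1\le r\le s$,*
$$\mathrm{OPT}\ge\frac1{6k\,|g_r(q)|}\qquad\text{and}\qquad\mathrm{OPT}\ge\frac{\mu^{-s/3}}{3k}.$$

**Proof:** The two networks given by $([1]-[\eta])^{\otimes r}$ have fan-in at most $\max\{1,2^{r-2}\}\le k$. By Lemma 4.4 their distance is at most $2k|g_r(q)|$, which gives the first bound.

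For the second, take $r=s-1\geq 2$, so that the fan-in is at most $\lfloor k/2\rfloor$. In both networks, give each of the $r$ outputs $\lceil k/2\rceil$ further parents of weight $\eta$, each with no other child. Then $Z^\pm(S)\le\mu^{r/2}\le\mu^{s/3}$, so the distance is at most $2^{s-2}\mu^{s/3}\le k\mu^{s/3}$. □

Since $\mu\le e^{-\theta qk}$, the second bound is $k^{\Omega(\theta qk)}/(3k)$. Hence a load term in the exponent is necessary. The next theorem shows that a second weight value creates a further obstacle, at any load.

**Theorem 4.6** *Fix $\ell\ge2$, and let $k$ be sufficiently large.*

*(a) If $W=\{0,1/2\}$, then $\mathrm{OPT}\ge\exp(\Omega(\log^{3/2}k))$ for every $q\in(0,1)$.*

*(b) There is a set $W\subset[1/4,1/2]$ of size $\ell$, depending on $k$, such that $\mathrm{OPT}\ge\exp(\Omega(\log^\ell k))$ for every $q\in(0,1)$.*

**Proof:** If $q\ge k^{-1/2}$ then $\mu\le e^{-\sqrt k/2}$, and Theorem 4.5 gives more than is claimed. So assume $q<k^{-1/2}$, which gives $\rho\le2k^{-1/2}\le 1/2$.

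(a) Let $r=\lfloor\sqrt{\log_2k}\rfloor\ge3$, and let $\nu$ be the tensor product of
$$\nu_j=2^j[1/2]-(2^j-1)[0]-[1],\qquad j=1,\dots,r.$$
Each $\nu_j$ sums to 0 on $W\cup\{1\}$ and to 1 on $W$, so $\nu$ is balanced and $\nu(W^r)=1$. The two networks have at most $\prod_j2^{j+1}\le2^{r^2}\le k$ inputs in all.

For $t\ge1$ we have $\sum_x\nu_j(x)x^t=2^{j-t}-1$. The first $r$ terms of (7) therefore vanish, and each later term has absolute value at most $\rho^t$. Hence $|\Delta(\nu)|\le\rho^r$, and the distance is at most $(2\rho)^r\le(4/\sqrt k)^r$.

(b) Let
$$u=\Bigl\lfloor\frac{\log_2k}{5(\ell-1)}\Bigr\rfloor\ge2,\qquad r=(\ell-1)u,\qquad\epsilon=2^{-r},\qquad I=u^{\ell-1}\le2^r.$$
Then $2^{5r}\le k$, and $2^r\rho\le1/2$ for large $k$. The weights are $w_0=1/2$ and $w_a=1/2-\epsilon^{u^{a-1}}$ for $1\le a<\ell$.

For $0\le i<I$, write $i=\sum_{a=1}^{\ell-1}i_au^{a-1}$ in base $u$. Let $\nu^{(i)}$ be a tensor product of $r$ factors, of which $i_a$ equal $[w_0]-[w_a]$ for each $a$, and the rest equal $[1]-[w_0]$. Then $\nu^{(0)}(W^r)=(-1)^r$, while $\nu^{(i)}(W^r)=0$ for $i\ge1$. We will use the latter functions to cancel the effect of $\nu^{(0)}$ on the distribution, one scale at a time.

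For $\nu^{(i)}$, the first term of (7) lies between $\rho\epsilon^{i+1}$ and $\rho\epsilon^i$. For $0\le y<x\le1$ we have $x^t-y^t\le t(x-y)\le2^{t-1}(x-y)$. So for $t\ge2$, the $t$-th term is in absolute value at most $(2^r\rho)^{t-1}/2$ times the first. Writing $\Delta_i=\Delta(\nu^{(i)})$, we conclude that
$$\tfrac12\rho\,\epsilon^{i+1}\le\Delta_i\le\tfrac32\rho\,\epsilon^i,\qquad\text{and hence}\qquad\Delta_{i-1}/\Delta_i\le3\cdot4^r.$$

Set $R_0=\Delta_0$. For $i=1,\dots,I-1$, let $c_i=\lfloor R_{i-1}/\Delta_i\rfloor$ and $R_i=R_{i-1}-c_i\Delta_i$. Then $0\le R_i\le\Delta_i$ and $0\le c_i\le3\cdot4^r$. The function
$$\nu=\nu^{(0)}-\sum_{i=1}^{I-1}c_i\,\nu^{(i)}$$
is balanced, has $\nu(W^r)\ne0$, and satisfies $0\le\Delta(\nu)=R_{I-1}\le\epsilon^{I-1}$. Its two networks have at most $I\cdot3\cdot4^r\cdot2^r\le2^{5r}\le k$ inputs in all. By Lemma 4.4 their distance is at most $2^{-r(I-2)}$, and $rI=\Theta(\log^\ell k)$. □

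### 4.4 Putting the Pieces Together

The complete algorithm is short:

- Draw one sample from the outputs (Lemma 4.1).

- Build the graph by splitting blocks, one output at a time, using CPQ's on at most $s$ outputs (Section 3.2).

- Answer each CPQ by estimating $\Gamma(S)$ and returning the size of the nearest census (Section 4.1).

Our main theorem describes its performance on general networks.

**Theorem 4.7** *Fix $k$, $W$, $B$, $q_0\in(0,1]$ and $\delta\in(0,1)$, and let $d$ be as in (6). For all but at most a $\delta$ fraction of the values $q\in(0,q_0)$, the following holds for every network of fan-in $k$ with weights in $W\cup\{1\}$ and biases in $qB$. With probability at least $1-\delta$, the algorithm returns the exact graph in time*
$$mn\log(2n/\delta)\cdot\mu^{-s}\Bigl(\frac E{\theta\,\delta\,q_0}\Bigr)^{O(d)}.$$
*The sample size obeys the same bound without the factor $mn$. In particular:*

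*(a) If $\ell,h,\theta,\delta$ are fixed and $q_0=\lambda/k\le1/2$ with $\lambda\ge1$, the time is*
$$mn\log(2n)\cdot\exp\bigl(O(\log^{\ell+1}k+\lambda\log k)\bigr).$$

*(b) If $k$ is fixed and $q_0=1$, the time is polynomial in $m$, $n$, $\ell$, $h$, $1/\theta$, $1/\delta$ and $1/(1-q)$.*

*(c) If $W=\{\eta\}$, $B=\{1\}$ and $q_0=1$, then with $p=1-q$ the time is*
$$mn\log(2n)\cdot p^{-ks}\Bigl(\frac{2k}{(1-\eta)\delta}\Bigr)^{O(s)}.$$

**Proof:** Combine Theorem 4.3 with Lemma 4.1, noting that $s$ and $d$ are bounded by a polynomial in $E/\theta$.

For (a), use the second choice in (6). Then $d=O(\log k)$, $\ln E\le D\ln(k+1)=O(\log^\ell k)$, and $\mu^{-s}\le(4k)^{2\lambda}$.

For (b), use $d\le8k^2$, $E\le(h\ell^s+1)^k$ and $\mu\ge(1-q)^k$.

For (c), use $d\le s+1$, $E=k+1$ and $\mu\ge p^k$. □

Part (c) is the setting of Theorem 4.4 of [KM98]. In that setting we can dispense with "most" biases and describe every one of them.

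**Theorem 4.8** *Let $W=\{\eta\}$, $B=\{1\}$, $k\ge2$ and $n\ge s$. For $q\in(0,1)$, put $\gamma=\min\{1,|g_1(q)|,\dots,|g_s(q)|\}$.*

*(a) If $\gamma=0$, then two networks of fan-in $k$ with different graphs have the same output distribution. This happens for at most $\binom s2$ values of $q$.*

*(b) If $\gamma>0$, then with probability at least $1-\delta$ the algorithm recovers the network in time*
$$mn\log(2n/\delta)\cdot\mathrm{poly}(k)\,\gamma^{-2}\mu^{-s}\;\le\;mn\log(2n/\delta)\cdot\mathrm{poly}(k)\,\mathrm{OPT}^5.$$

*(c) For every $q\le\frac1{16}k^{-\log_2(1+\eta)}$ we have $\gamma>0$, and the time is*
$$mn\log(2n/\delta)\cdot q^{-2}\,k^{O\left(1+qk+\log\frac1{1-\eta}\right)}.$$
*In particular, if $\eta<1$ and $\lambda>0$ are fixed and $q=\lambda/k$, then for all sufficiently large $k$ the time is $mn\log(2n/\delta)\,k^{O(1)}$.*

**Proof:** (a) If $g_r(q)=0$, the first pair of networks in the proof of Theorem 4.5 is at distance zero. The function $g_r$ is a combination of at most $r$ terms $\ln(1-vq)$ whose coefficients sum to $-1$. As in the proof of Theorem 4.2(a), its derivative has at most $r-1$ zeros in $(0,1)$. Since $g_r(0)=0$, Rolle's theorem shows that $g_r$ has at most $r-1$ zeros in $(0,1)$. Summing over $r\le s$ gives $\binom s2$.

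(b) There is just one type of each order $r$, so $G_c(q)=|c|\,g_r(q)$ and $q$ is $\gamma$-good. Apply Lemma 4.1 with $\alpha=\gamma$ and $E=k+1$. By Theorem 4.5, $1/\gamma\le6k\,\mathrm{OPT}$ and $\mu^{-s}\le(3k\,\mathrm{OPT})^3$.

(c) Here $\theta=1-\eta$, and (7) gives
$$g_r(q)=\sum_{t\ge1}\frac{(-1)^{t-1}\rho^t}t(1-\eta^t)^r.$$
We have $1-\eta^t=\theta(1+\eta+\dots+\eta^{t-1})\le\theta(1+\eta)^{t-1}$. The hypothesis on $q$ gives $\rho(1+\eta)^s\le2q\cdot4k^{\log_2(1+\eta)}\le1/2$. For $r\le s$, the terms with $t\ge2$ thus have total absolute value at most half of the first term $\rho\theta^r$. Hence $\gamma\ge q\theta^s/2$. Substitute this into (b), together with $\theta^{-s}\le(4k)^{\log_2(1/\theta)}$ and $\mu^{-s}\le(4k)^{2qk}$. The last statement follows because $\log_2(1+\eta)<1$. □

Exceptional biases do occur. For $0<\eta<1$, direct substitution shows that $g_3$ vanishes at $q=1/(1+\eta^{3/2})$. So already at fan-in 2, no algorithm can succeed for every bias.
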